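# APPROXIMATION SCHEMES FOR OPEN PIT SCHEDULING WITH BOUNDED SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most profitable open pit can be found by solving a transportation problem. This is no longer so when extraction takes time and revenue is discounted. We give approximation schemes for this dynamic problem, running in near-linear time for fixed accuracy. They apply to three-dimensional block models in which the admissible wall slopes are bounded above and below, and the cost of removing a block is at most $c$. The width and depth of the mine are arbitrary. For fixed numbers of periods and of side constraints with bounded coefficients, we compute a schedule which is worth at least the optimum once the cost of each block is lowered by $\varepsilon c$, and which violates each constraint by at most $\varepsilon$ times the tonnage mined so far. For block by block extraction, with any horizon and any nonincreasing discount factors, we lose at most a fraction $\varepsilon$ of the gross revenue, provided the equipment is $1+\varepsilon$ times more productive. Under exponential discounting, no extra productivity is needed if either the discounted horizon or the ratio of block revenue to cost is bounded.

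**Mathematics Subject Classification.** 90B35, 90C27, 90C39, 68W25.

*Keywords and phrases.* Open pit mine scheduling, net present value, approximation scheme, covering lemma.

## 1. INTRODUCTION

To reach a piece of ore from the surface, one must first remove a cone of rock above it. These cones overlap, so the cost of reaching one part of a deposit depends on which other parts are mined. When time plays no role, this interaction is well understood. Ekeland and Queyranne [10] showed that the optimal pit problem, even in continuous space, has an optimal transportation problem as a strong dual. They closed their paper by asking how to plan the whole excavation so as to maximize discounted revenue.

The obstacle is the limit on how much can be extracted in a given time. A linear relaxation may remove a small fraction of a very large cone and collect the same fraction of the ore at its tip. It can therefore promise a profit where no actual schedule reaches any ore, even with many times the available capacity. Merging blocks until the problem can be enumerated does not help in general either. The merged blocks must be small enough to resolve the shallowest pits of interest, and a wide deposit contains arbitrarily many of them.

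In this paper we show that the geometry of the slopes makes the dynamic problem approximable to any fixed accuracy in near-linear time. We work with block models of arbitrary resolution. Each cone must contain a fixed narrow cone, and its size must be at most proportional to the depth of its tip. Between these bounds the slopes may depend in any way on location and direction, and the cones need not be convex. The cost of removing a block is bounded, while its revenue need not be.

We treat two problems. The first is the standard multi-period model, with a choice of destination for each block (the cut-off grade decision) and with capacity and blending constraints. For fixed numbers of periods and constraints, we match the optimum up to arbitrarily small errors in the costs and in the constraints, both proportional to the tonnage mined. We also obtain an upper bound which certifies this.

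The second problem is block by block extraction, with no bound on the horizon. There we lose an arbitrarily small fraction of the gross revenue, using slightly more productive equipment. Under exponential discounting, with a bounded discounted horizon or a bounded ratio of revenue to cost, the original equipment suffices. In that case we get a $(1-\varepsilon)$-approximation for mines whose profit margin is bounded below.

Both results rest on one geometric fact. A cone of depth $z$ need only be known at a resolution proportional to $z$, and the resulting errors, summed over all depths and locations, are a small fraction of the volume of the pit. The volume of any pit can then be certified, almost exactly, by attaching a bounded amount of information to each node of a forest.

Section 2 reviews earlier work and Section 3 sets up the model. We prove the geometric fact in Section 4 and turn it into a dynamic program in Section 5. The two scheduling problems are solved in Sections 6 and 7.

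## 2. RELATED WORK

The static problem and its parametric version, which produces nested pits, go back to Lerchs and Grossmann [17]. Consecutive nested pits may differ by much more than a period's capacity; this "gap problem" is surveyed in [18]. Multi-period formulations originate with Johnson [15]. Problem (P) below is essentially the precedence constrained production scheduling problem of [12]. Its linear relaxation can be solved at very large scale [4, 8], and schedules are then obtained by rounding or local search [5, 8]. These methods work well in practice but have no guarantee on the value obtained.

Carrasco, Fuentes and Moreno [6] prove a performance bound for project scheduling with a net present value objective, by an algorithm which solves a mixed integer program. Alvarez *et al.* [1] study capacitated and dynamic problems in continuous space. We are not aware of an earlier approximation scheme for three-dimensional open pit scheduling.

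With an arbitrary precedence relation, the one-period problem is the partially ordered knapsack problem. It is strongly NP-hard [14] and contains the densest $k$-subgraph problem, for which no constant factor approximation is known. For orders of dimension two, which correspond to vertical sections of a mine, Kolliopoulos and Steiner [16] give a fully polynomial approximation scheme. For the same orders, Ambühl and Mastrolilli [2] solve the sequencing problem exactly when the cost of delay is linear.

Several of our tools are borrowed. Dynamic programming on shifted quadtrees comes from Arora [3] and, for objects of many sizes, from Erlebach, Jansen and Seidel [11] and Chan [7]; our choice of shifts follows [7]. Lemma 4.1 is a Vitali covering argument (see [20]). The trimming in Section 5 goes back to approximation schemes for the knapsack problem [13]. The division of time into independent runs in Section 7 follows an idea of Sitters [19]. The new ingredient is Proposition 4.3, which represents the volume of a union of overlapping cones, of all sizes, by a sum over the edges of a forest.

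## 3. THE MODEL

A *block* is a pair $x=(y,z)$, where $y\in\mathbb Z^2$ is its column and $z\in\{1,2,\dots\}$ is its depth below the ground surface in that column. We write $|y|$ for the maximum norm. We are given a set $E$ of $n\ge2$ blocks and an acyclic precedence graph on $E$. The set $\Gamma(x)\subseteq E$ consists of $x$ and all the blocks it requires, directly or indirectly. We set $\Gamma(A):=\bigcup_{x\in A}\Gamma(x)$, and call $F\subseteq E$ a *pit* if $\Gamma(F)=F$.

We assume throughout that, for some integer $\Lambda\ge1$ and every $x=(y,z)\in E$,

$$
\{(y',z'): 1\le z'\le z-\Lambda|y'-y|\}\ \subseteq\ \Gamma(x)\ \subseteq\ \{(y',z'): z'\le\Lambda z,\ |y'-y|\le\Lambda z\}. \tag{3.1}
$$

The first inclusion forbids vertical walls, also along the boundary of the claim. The second bounds the reach of a cone. On flat ground, the usual nine-block and five-block patterns satisfy (3.1) with $\Lambda=1$ and $\Lambda=2$ respectively.

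By the first inclusion, every pit has the form $F=\{(y,z):1\le z\le\varphi_F(y)\}$, where the *depth function* $\varphi_F:\mathbb Z^2\to\mathbb Z_{\ge0}$ is $\Lambda$-Lipschitz. In particular $|F|=\sum_y\varphi_F(y)$.

**The multi-period problem.** There are $T$ periods, with discount factors $1\ge D_1\ge\dots\ge D_T\ge D_{T+1}:=0$, and a finite set of destinations. Sending block $x$ to destination $d$ yields a profit $g(x,d)$. We assume that, for some $c\ge0$,

$$
\max_d g(x,d)\ge-c\qquad\text{for all }x\in E. \tag{3.2}
$$

One may think of $c$ as the cost of hauling a block to the dump.

A *plan* gives each block a destination $d(x)$ and a period $t(x)\in\{1,\dots,T+1\}$, where $T+1$ means that the block stays in place. It is a *schedule* if $\{x:t(x)\le t\}$ is a pit for every $t\le T$. The problem is:

$$
\begin{aligned}
\max\ & \sum_x D_{t(x)}\,g(x,d(x))\quad\text{over all schedules}\\
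\text{s.t. }& \sum_{x:\,t(x)=t}a_i(x,d(x))\le b_{it}\qquad(1\le i\le m,\ 1\le t\le T).
\end{aligned}\tag{P}
$$

The constraints are scaled so that $|a_i|\le1$. Coefficients of both signs are allowed, so lower bounds and blending constraints are included.

**The sequencing problem.** Here each block has a revenue $v(x)\ge0$ and a cost $c$. Any profit function $g\ge-c$ can be written as $v-c$ in this way. A *sequence* is a list $\pi=(x_1,\dots,x_k)$ of distinct blocks, possibly empty, whose initial segments are pits. Given factors $D(1)\ge\dots\ge D(n)\ge0$ and a number $\theta\ge1$, put

$$
R_\theta(\pi):=\sum_{i=1}^kD(\lceil i/\theta\rceil)\,v(x_i),\qquad
C_\theta(\pi):=\frac c\theta\sum_{i=1}^kD(\lceil i/\theta\rceil),\qquad W_\theta:=R_\theta-C_\theta .
$$

These are the discounted revenue, cost and net value when the equipment removes $\theta$ blocks per unit of time, at an unchanged cost $c$ per unit of time. We omit the subscript when $\theta=1$. The problem is:

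$$
\max\ W(\pi)\quad\text{over all sequences }\pi. \tag{S}
$$

For $D(i)=e^{-r(i-1)}$ this is the block version of the question raised in [10]. Allowing idle time would change nothing in that case: if the remainder of a sequence has positive value one should not postpone it, and otherwise one should stop.

Let $I$ denote the size of the input, including the arcs of the precedence graph. An algorithm runs in *near-linear time for fixed parameters* if it uses at most $f\,I\,(\log_2 n)^{f}$ arithmetic operations, where $f$ depends on those parameters only.

Without some relaxation or further assumption, neither problem can be approximated within any factor unless $\mathrm P=\mathrm{NP}$. The proof adapts the usual reduction from the clique problem (see [14]).

**Proposition 3.1.** *It is NP-hard to decide whether* (P) *has positive value, even with $\Lambda=2$, one period, one destination and one capacity constraint. The same holds for* (S) *with $D(i)\in\{0,1\}$.*

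*Proof.* Take a simple graph with vertices $1,\dots,\nu$ and edges $1,\dots,\eta$, where $\eta\ge1$, and an integer $k$ with $3\le k\le\nu$. Put $q:=\binom k2$ and $z:=\nu+\eta+q(k+q)$. Edge $e$ becomes an ore block $((e,0),z)$, and vertex $i$ becomes a block $((i,z+1),1)$. Let $Z$ be the set of all blocks strictly above the ore blocks in the nine-block pattern. Inside $Z$ we keep that pattern. Each ore block requires all of $Z$ and the blocks of its two endpoints. Then (3.1) holds with $\Lambda=2$, and $|Z|\ge z-1>(q-1)(k+q)$.

Every block costs $1$, every ore block has revenue $|Z|/(q-1)$, and the capacity is $|Z|+k+q$. A pit with fewer than $q$ ore blocks has value at most $0$. A feasible pit with at least $q$ ore blocks has at most $k$ vertex blocks, so it yields a $k$-clique. Conversely, a $k$-clique yields a feasible pit of value $|Z|/(q-1)-k-q>0$. For (S), let $D(i)=1$ up to the capacity and $D(i)=0$ afterwards. $\square$

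## 4. MEASURING PITS ON A FOREST

We begin with the estimate which will absorb all rounding errors. Given a pit with depth function $\varphi$, define

$$
\varphi^*(y):=\max\{\varphi(y') : |y-y'|\le2\Lambda\varphi(y')\}.
$$

**Lemma 4.1.** $\sum_y\varphi^*(y)\le1600\,\Lambda^4\sum_y\varphi(y)$.

*Proof.* For each $y'$ with $\varphi(y')>0$, let $S(y'):=\{y:|y-y'|\le2\Lambda\varphi(y')\}$. Go through these squares in order of nonincreasing $\varphi(y')$, selecting each one that is disjoint from those already selected. Let $y_i$ be the selected centres and $z_i:=\varphi(y_i)$.

Suppose $\varphi^*(y)=\varphi(y')>0$ with $y\in S(y')$. Then $S(y')$ meets some $S(y_i)$ with $z_i\ge\varphi(y')$, so that $|y-y_i|\le6\Lambda z_i$. Hence

$$
\sum_y\varphi^*(y)\le\sum_iz_i(12\Lambda z_i+1)^2\le169\,\Lambda^2\sum_iz_i^3 .
$$

On the other hand, $S(y_i)$ contains the square $|y-y_i|\le z_i/(2\Lambda)$. This square has at least $z_i^2/(4\Lambda^2)$ points, and $\varphi\ge z_i/2$ on it by the Lipschitz property. Since the $S(y_i)$ are disjoint, $\sum_y\varphi(y)\ge\sum_iz_i^3/(8\Lambda^2)$. The result follows. $\square$

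The *level* of a block $(y,z)$ is $\lfloor\log_2z\rfloor$. Let $J$ be the largest level. The column above a block lies in $E$, so $J\le\log_2n$. Fix an integer $p$ with $2^p\ge4\Lambda$, and for $0\le j\le J$ set

$$
L_j:=2^{j+p},\qquad s_j:=2^{\max(j-p,\,0)},\qquad H_j:=2^{j+1}\Lambda .
$$

Given an integer *shift* $\sigma$, consider the nested dyadic partitions of $\mathbb Z^2$ with origin $(\sigma,\sigma)$. Their squares of side $L_j$ are the *cells* of level $j$, and their squares of side $s_j$ are the *pixels* of level $j$.

For a block $x$ of level $j$, let $Q(x)$ be the cell of level $j$ containing its column. The cells $Q(x)$ and their ancestors up to level $J$ form a forest $\mathcal T_\sigma$ with at most $n(J+1)$ nodes. We write $Q'$ for the parent of $Q$, and $Q^+$ for the union of $Q$ and the eight cells of the same level around it. Note that $Q^+\subseteq(Q')^+$.

**Definition 4.2.** A *profile* on a cell $Q$ of level $j$ is a function $\mathbb Z^2\to\{0,s_j,2s_j,\dots,H_j\}$ which is constant on each pixel of level $j$ and vanishes outside $Q^+$. A *labelling* $h$ assigns a profile $h_Q$ to each $Q\in\mathcal T_\sigma$. It *covers* a block $x$ if $\varphi_{\Gamma(x)}\le h_{Q(x)}$. Its *weight* is

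$$
\|h\|:=\sum_{Q\in\mathcal T_\sigma}\ \sum_y\big(h_Q(y)-h_{Q'}(y)\big)_+ ,
$$

where $a_+:=\max(a,0)$, and $h_{Q'}:=0$ if $Q$ is a root.

The set $Q^+$ has at most $9\cdot16^p$ pixels, and a profile has at most $2^{p+1}\Lambda+1$ possible values on each. So the number of profiles on a cell is bounded in terms of $p$ and $\Lambda$, whatever its level.

We shall only use the $\mu:=2^p+1$ shifts

$$
\sigma_i:=\lfloor iL_J/\mu\rfloor,\qquad 0\le i<\mu .
$$

**Proposition 4.3.**

1. *If a labelling $h$ covers every block of $A\subseteq E$, then $|\Gamma(A)|\le\|h\|$.*
2. *Let $F_1,\dots,F_K$ be pits, let $0<\delta\le1$, and suppose $2^p\ge2\cdot10^6\Lambda^6K/\delta$. Then there are a shift $\sigma_i$ and labellings $h^1,\dots,h^K$ of $\mathcal T_{\sigma_i}$ such that, for each $t$, the labelling $h^t$ covers every block of $F_t$ and $\|h^t\|\le(1+\delta)|F_t|$.*

*Proof.* For any $Q$ and $y$, the value $h_Q(y)$ is at most the sum of the positive increments at $y$ along the path from the root to $Q$. Hence $\sum_y\max_Qh_Q(y)\le\|h\|$. If $h$ covers $A$, then $\varphi_{\Gamma(A)}\le\max_Qh_Q$. This proves (1).

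For (2), first consider a single pit $F$, with depth function $\varphi$, and a fixed shift. Let $x=(y_x,z)$ be a block of level $j$. On each pixel of level $j$, let $\psi_x$ be the maximum of $\varphi_{\Gamma(x)}$ over that pixel, rounded up to a multiple of $s_j$. By (3.1), and since $s_j$ divides $H_j$, we have $\psi_x\le H_j$. Since $s_j\le z$, we also have

$$
\psi_x(y)>0\ \Longrightarrow\ |y-y_x|\le2\Lambda z\le2H_j\le L_j. \tag{4.1}
$$

So $\psi_x$ is a profile on $Q(x)$, namely the smallest one above $\varphi_{\Gamma(x)}$. If $x\in F$, then $z\le\varphi(y_x)$, and (4.1) gives

$$
\psi_x(y)>0\ \Longrightarrow\ \varphi^*(y)\ge z\ge2^j. \tag{4.2}
$$

Still for $x\in F$, if $s_j=1$ then $\psi_x\le\varphi$. Otherwise $s_j\le2^{-p}z$, and the Lipschitz property gives $\psi_x\le\varphi+(\Lambda+1)s_j$. Using (4.2), we find in both cases that

$$
\psi_x\le\varphi+2\Lambda\,2^{-p}\varphi^*. \tag{4.3}
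$$

Now define, for a cell $Q$ of level $j$,

$$
u_Q:=\max\{\psi_x:x\in F,\ Q(x)=Q\},\qquad U_Q:=\max(u_Q,U_{Q'}),\qquad h_Q:=\min(U_Q,H_j)\,\mathbf 1_{Q^+}.
$$

An empty maximum is $0$, and $U_{Q'}:=0$ at a root. Since $s_j$ divides $s_{j'}$ for $j'\ge j$, the function $h_Q$ is a profile. It lies above $u_Q$, so $h$ covers every block of $F$. From $Q^+\subseteq(Q')^+$ and $H_j\le H_{j+1}$ we get

$$
(h_Q-h_{Q'})_+\le U_Q-U_{Q'}\le u_Q. \tag{4.4}
$$

We bound the contribution of a fixed column $y$ to $\|h\|$. The cells of the forest which contain $y$, if any, form a path starting at a root. Along this path the middle terms of (4.4) telescope. By (4.3), these cells contribute at most $\varphi(y)+2\Lambda2^{-p}\varphi^*(y)$.

Next, let $Q$ be a cell of level $j$ which does not contain $y$. It contributes only if $u_Q(y)>0$. In that case $y\in Q^+$, which leaves at most eight choices for $Q$, and $2^j\le\varphi^*(y)$ by (4.2). Moreover, by (4.1), the square of radius $2H_j$ around $y$ is not contained in one cell of level $j$. When this last event occurs, call the shift *bad* for $(y,j)$.

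At most $34\Lambda$ of the $\mu$ shifts are bad for a given $(y,j)$. Indeed, $\mu$ is odd and $L_J/L_j$ is a power of two. So, modulo $L_j$, the numbers $iL_J/\mu$ run once through the multiples of $L_j/\mu$, and $L_j/\mu\ge2^{j-1}$. For the square to be cut in a given coordinate, $iL_J/\mu$ must lie modulo $L_j$ in a fixed interval of length $4H_j$. This happens for at most $4H_j/2^{j-1}+1\le17\Lambda$ values of $i$.

Averaged over the shifts, the cells not containing $y$ therefore contribute at most

$$
\frac{34\Lambda}{\mu}\sum_{j:\,2^j\le\varphi^*(y)}8H_j\ \le\ 1088\,\Lambda^22^{-p}\varphi^*(y).
$$

Summing over $y$ and applying Lemma 4.1, we see that the average of $\|h\|-|F|$ is at most

$$
1090\cdot1600\,\Lambda^62^{-p}|F|\le\delta|F|/K .
$$

Apply this to each nonempty $F_t$, and use the zero labelling for an empty one. For some shift, the sum of the relative excesses $\|h^t\|/|F_t|-1$ over the nonempty pits is at most $\delta$. These excesses are nonnegative by (1), so each is at most $\delta$. $\square$

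**Lemma 4.4.** *For fixed $p$ and $\Lambda$, the forests $\mathcal T_{\sigma_i}$ and all the profiles $\psi_x$ can be computed in near-linear time.*

*Proof.* The forests are obtained by sorting. Fix a shift and a level $j$, and let $E_j$ be the set of blocks of level $j$. For each $x'\in\Gamma(E_j)$, list the pixels of level $j$ which contain a column of $\Gamma(x')$, each with the greatest depth that $\Gamma(x')$ reaches there. Since $\Gamma(x')\subseteq\Gamma(x)$ for some $x\in E_j$, this list has at most $9\cdot16^p$ entries. It is obtained by merging $x'$ with the lists of the blocks it directly requires. One pass in topological order thus gives $\psi_x$ for all $x\in E_j$. $\square$

## 5. THE DYNAMIC PROGRAM

We now drop the precedence constraints and keep the labellings in their place. Fix integers $K\ge1$, $k\ge0$, $\beta\ge1$ and a number $\delta\in(0,1]$. Take the smallest $p$ allowed by Proposition 4.3(2).

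Suppose each block has a list of *options*, given as part of the input. An option consists of a period in $\{1,\dots,K+1\}$, a real value, and a vector in $\{0,\dots,\beta\}^k$. A *configuration* consists of:

- one of the shifts $\sigma_i$, and labellings $h^1,\dots,h^K$ of its forest;
- one option for each block $x$, with period $t(x)$, such that $h^t$ covers $x$ whenever $t(x)\le t\le K$.

The *value* of a configuration is the sum of the values of its options. Its *load* is the vector in $\mathbb Z_{\ge0}^{k+K}$ formed by the sum of the vectors of its options, followed by $\|h^1\|,\dots,\|h^K\|$. A *twin* of a configuration is a configuration of at least the same value, each of whose load coordinates lies between $e^{-\delta}$ and $e^{\delta}$ times the original one.

**Lemma 5.1.** *For fixed $K,k,\beta,\delta,\Lambda$, one can compute in near-linear time a list of configurations, of length polylogarithmic in $n$, which contains a twin of every configuration.*

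*Proof.* We treat each shift separately. The *state* of a cell $Q$ is the tuple $(h_Q^1,\dots,h_Q^K)$, so the number of states is bounded. Given $Q$ and its state, a *partial configuration* chooses states for the proper descendants of $Q$, and compatible options for the blocks attached to $Q$ or to its descendants. Its value and load count these options and the terms of the weights indexed by the proper descendants.

Once the state of $Q$ is fixed, a partial configuration consists of the following independent choices:

- for each block $x$ with $Q(x)=Q$, an option compatible with that state;
- for each child of $Q$, a state and a partial configuration for it, to whose load we add the child's terms in the $K$ weights.

Compatibility is tested by comparing $\psi_x$ with the profiles, and a child's terms are sums over boundedly many pixels. Both take bounded time. Values and loads add over the independent choices.

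We combine the choices two at a time, working from the leaves upwards. In each cell we first combine its blocks along a balanced binary tree, and then add its at most four children one after another. Finally we combine the roots along a balanced binary tree, treating them as children of a node with zero profiles. Any path through this computation contains at most $\Delta=O(\log n)$ combinations.

Put $\lambda:=1+\delta/\Delta$. Call two loads equivalent if, in each coordinate, both are zero or both lie in the same interval $[\lambda^a,\lambda^{a+1})$, with $a$ an integer. After each combination we *trim* the list: in each equivalence class we keep one element of greatest value.

Say that a list represents a set with error $\lambda^a$ if each element of the set has a counterpart in the list, with at least the same value and with all load coordinates within a factor $\lambda^a$ of its own. Because loads are nonnegative, this property is preserved by unions, by the addition of a fixed load, and by sums of independent choices. Trimming multiplies the error by at most $\lambda$. The final error is therefore at most $\lambda^\Delta\le e^\delta$.

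Since $2^J\le n$, all load coordinates are polynomially bounded in $n$. A trimmed list thus has $O((\log n)^{2(k+K)})$ elements. There are $O(n\log n)$ combinations for each state, each taking time polynomial in the lengths of the lists. The configurations themselves are recovered through pointers. $\square$

## 6. SOLVING THE MULTI-PERIOD PROBLEM

The dynamic program produces plans which need not respect the slopes. However, if a plan extracts almost as many blocks as the weight of a labelling which covers them, it is almost a schedule, and we can repair it.

**Theorem 6.1.** *Assume* (3.1) *and* (3.2), *let $0<\varepsilon\le1$, and suppose that* (P) *is feasible. For fixed $\varepsilon,\Lambda,m,T$, one can compute in near-linear time a number $\overline W\ge\max(\mathrm P)$ and a schedule, with pits $F_1\subseteq\dots\subseteq F_T$, such that*

$$
\sum_xD_{t(x)}\big(g(x,d(x))+\varepsilon c\big)\ \ge\ \overline W
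$$

*and*

$$
\sum_{x:\,t(x)=t}a_i(x,d(x))\ \le\ b_{it}+\varepsilon|F_t|\qquad\text{for all } i,t.
$$

*Proof.* Let $\delta:=1/\lceil12/\varepsilon\rceil$. Round each $a_i(x,d)$ towards zero to a multiple $\bar a_i(x,d)$ of $\delta$. We apply Lemma 5.1 with $K=T$. The options of $x$ are the pairs $(t,d)$, with value $D_tg(x,d)$. Write $A_t:=\{x:t(x)\le t\}$. We choose the option vectors so that the load records, for all $i$ and $t\le T$, the integers

$$
|A_t|,\qquad \frac1\delta\sum_{t(x)=t}(\bar a_i)_+,\qquad\frac1\delta\sum_{t(x)=t}(-\bar a_i)_+ .
$$

Call a configuration *acceptable* if, for all $i$ and $t$,

$$
\|h^t\|\le(1+4\delta)|A_t|\qquad\text{and}\qquad\sum_{t(x)=t}\bar a_i\le b_{it}+3\delta|A_t|. \tag{6.1}
$$

This can be read from its load.

Take an optimal schedule, with pits $F_t^*$. By Proposition 4.3(2), it extends to a configuration whose labellings have weights at most $(1+\delta)|F_t^*|$. Its twin in the list satisfies $|F_t^*|\le e^\delta|A_t|$, as well as

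$$
\|h^t\|\le e^\delta(1+\delta)|F_t^*|\qquad\text{and}\qquad\sum_{t(x)=t}\bar a_i\le b_{it}+\delta|F_t^*|+(e^\delta-1)|F_t^*| .
$$

Since $\delta\le1/12$, the twin is acceptable. Choose an acceptable configuration of greatest value in the list, and let $\overline W$ be that value. Then $\overline W\ge\max(\mathrm P)$.

For the chosen configuration, set $F_t:=\Gamma(A_t)$, with $F_0=A_0=\emptyset$. These are nested pits. Proposition 4.3(1) and (6.1) give

$$
|F_t\setminus A_t|\le4\delta|A_t|. \tag{6.2}
$$

Extract $F_t\setminus F_{t-1}$ in period $t$. No block is extracted later than planned. A block whose period is unchanged keeps its destination, and every other block goes to its most profitable one.

The sets $F_t\setminus F_{t-1}$ and $A_t\setminus A_{t-1}$ differ only within $(F_t\setminus A_t)\cup(F_{t-1}\setminus A_{t-1})$, hence by at most $8\delta|A_t|$ blocks. Adding the slack in (6.1) and the rounding of the coefficients, each constraint is violated by at most $12\delta|A_t|\le\varepsilon|F_t|$.

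By (3.2), moving a block from period $t$ to a period $t'<t$ in this way lowers the value by at most $c(D_{t'}-D_t)$. By (6.2), the total loss is at most

$$
c\sum_{t=1}^T(D_t-D_{t+1})|F_t\setminus A_t|\ \le\ \varepsilon c\sum_{t=1}^T(D_t-D_{t+1})|F_t| .
$$

The last sum equals $\sum_xD_{t(x)}$ for the final schedule. $\square$

When profits are bounded and the constraints are the usual mining and milling capacities, the violations can be removed.

**Corollary 6.2.** *Assume* (3.1) *and $|g|\le G$. Suppose the destinations are a mill and a dump, and the only constraints are that at most $N$ blocks are extracted and at most $N'$ blocks are milled in each period, for nonnegative integers $N,N'$. For fixed $\varepsilon\in(0,1]$, $\Lambda$ and $T$, a feasible schedule of value at least $\max(\mathrm P)-\varepsilon GN$ can be computed in near-linear time.*

*Proof.* Apply Theorem 6.1 with $c=G$ and accuracy $\delta:=\varepsilon/(10T^3)$. Then $|F_T|\le TN+T\delta|F_T|$, so $|F_T|\le2TN$ and each violation is at most $\xi:=2\delta TN$. The value is at least $\max(\mathrm P)-G\xi$.

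List the extracted blocks by period, in topological order within each period. In period $t$, extract the next blocks of the list, stopping after $N$ blocks or at the end of $F_t$. The backlog after period $t$ is at most $t\xi$. Send every delayed block that is extracted to the dump. Then send at most $\xi$ further blocks per period to the dump, so as to respect the milling capacity.

The resulting schedule is feasible. At most $2T^2\xi$ blocks have been affected, each changing the value by at most $2G$. The total loss is at most $5T^2G\xi=\varepsilon GN$. $\square$

## 7. SOLVING THE SEQUENCING PROBLEM

In (S) the number of periods is unbounded, so Lemma 5.1 does not apply directly. We group time into geometric stages and sacrifice a few of them. The remaining runs of stages involve pits of such different sizes that they can be planned separately.

Write $\pi[b]$ for the set of the first $\lfloor b\rfloor$ blocks of $\pi$, or of all its blocks if there are fewer, and let $v(A):=\sum_{x\in A}v(x)$. Put $w_t:=D(t)-D(t+1)$ for $t<n$, and $w_n:=D(n)$. These numbers are nonnegative, and summation by parts gives

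$$
R_\theta(\pi)=\sum_{t=1}^nw_t\,v(\pi[\theta t]),\qquad C_\theta(\pi)=\frac c\theta\sum_{t=1}^nw_t\,\big|\pi[\theta t]\big|. \tag{7.1}
$$

**Proposition 7.1.** *For fixed $\varepsilon\in(0,1]$ and $\Lambda$, one can compute in near-linear time a list of $O(\log n)$ sequences with the following property. For every sequence $\pi^*$, of length $k^*$, the list contains a sequence $\pi$ of length at most $(1+\varepsilon)k^*$ with*

$$
R_{1+\varepsilon}(\pi)\ge(1-\varepsilon)R(\pi^*).
$$

*Proof.* We put the empty sequence in the list, so we may assume $k^*\ge1$. Let $\delta:=1/\lceil10/\varepsilon\rceil$, let $\gamma$ be the least integer with $(1+\delta)^{-\gamma}\le\delta$, and let $P:=\gamma/\delta$. Put $b_l:=(1+\delta)^l$. The *stage* of an integer $t\ge1$ is the least $l\ge0$ with $t\le b_l$. Thus $b_l\le(1+\delta)t$ for this $l$.

We construct one sequence for each pair $(l^*,o)$, where $l^*$ ranges from $0$ to the stage of $n$ and $0\le o<P$. In the analysis, $l^*$ is the stage of $k^*$. Let $l(t)$ be the smaller of $l^*$ and the stage of $t$, and put $\omega_l:=\sum_{t:\,l(t)=l}w_t$. Then $\pi^*[t]\subseteq\pi^*[b_{l(t)}]$. Since $v\ge0$, (7.1) gives

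$$
R(\pi^*)\le\sum_{l=0}^{l^*}\omega_l\,v(\pi^*[b_l]).
$$

Discard the stages $l$ with $(l-o)\bmod P<\gamma$. Each stage is discarded for a fraction $\delta$ of the offsets $o$. Hence, for some offset,

$$
\sum_{l\text{ kept}}\omega_l\,v(\pi^*[b_l])\ge(1-\delta)R(\pi^*). \tag{7.2}
$$

The kept stages in $\{0,\dots,l^*\}$ form *runs* of at most $P$ consecutive stages, separated by $\gamma$ discarded ones. We apply Lemma 5.1 to each run, with its stages as periods and with $k=0$. The option of assigning block $x$ to stage $l$ has value $v(x)\sum_{l'\ge l}\omega_{l'}$, the sum being taken within the run. The option of leaving $x$ in place has value $0$.

Among the listed configurations with $\|h^l\|\le e^{2\delta}b_l$ for all $l$ in the run, choose one of greatest value. There is always one, since the configuration with zero load has a twin. Let $A_l$ be the set of blocks it assigns to stage $l$ or earlier. By Proposition 4.3(2), the pits $\pi^*[b_l]$ define a configuration with weights at most $(1+\delta)b_l$, and its twin is among those we chose from. Together with Proposition 4.3(1), this yields

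$$
|\Gamma(A_l)|\le e^{2\delta}b_l,\qquad\sum_{l\text{ in the run}}\omega_l\,v(A_l)\ \ge\sum_{l\text{ in the run}}\omega_l\,v(\pi^*[b_l]). \tag{7.3}
$$

For a kept stage $l$, let $F_l$ be the union of the pits $\Gamma(A_{l'})$ over all kept $l'\le l$. Within a run these pits are nested. The last stage of the $i$-th preceding run is at most $l-i\gamma$. Therefore

$$
|F_l|\le e^{2\delta}b_l(1+\delta+\delta^2+\cdots)=\frac{e^{2\delta}}{1-\delta}\,b_l\le\frac{1+\varepsilon}{1+\delta}\,b_l. \tag{7.4}
$$

Let $\pi$ extract the nested pits $F_l$ one after another, in topological order within each increment. Since $b_{l^*}\le(1+\delta)k^*$, its length is at most $(1+\varepsilon)k^*$ by (7.4). In the same way, $F_{l(t)}\subseteq\pi[(1+\varepsilon)t]$ whenever $l(t)$ is kept. By (7.1), (7.3) and (7.2),

$$
R_{1+\varepsilon}(\pi)\ \ge\sum_{l\text{ kept}}\omega_l\,v(A_l)\ \ge\ (1-\delta)R(\pi^*).
$$

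There are $O(\log n)$ pairs $(l^*,o)$, each with $O(\log n)$ runs, so the total time is near-linear. $\square$

We can now state the result for the sequencing problem.

**Theorem 7.2.** *Assume* (3.1), *let $0<\varepsilon\le1$, and let $\pi^*$ be an optimal solution of* (S).

1. *For any nonincreasing discount factors, and for fixed $\varepsilon$ and $\Lambda$, one can compute in near-linear time a sequence $\pi$ with*
$$W_{1+\varepsilon}(\pi)\ge\max(\mathrm S)-\varepsilon R(\pi^*).$$
2. *Suppose $D(i)=e^{-r(i-1)}$ with $r>0$, and that for some $B\ge1$ either $rn\le B$ or $v\le Bc$ on $E$. For fixed $\varepsilon$, $\Lambda$ and $B$, one can compute in near-linear time a sequence $\pi$ with*
$$W(\pi)\ge\max(\mathrm S)-\varepsilon R(\pi^*).$$

*Proof.* Let $k^*$ be the length of $\pi^*$. For (1), return the sequence with the greatest $W_{1+\varepsilon}$ in the list of Proposition 7.1. The sequence $\pi$ which that proposition associates with $\pi^*$ satisfies $|\pi[(1+\varepsilon)t]|\le(1+\varepsilon)\min(t,k^*)$ for all $t$. So $C_{1+\varepsilon}(\pi)\le C(\pi^*)$ by (7.1), and the claim follows.

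For (2), write $R^*:=R(\pi^*)$ and $C^*:=C(\pi^*)$. The empty sequence is allowed, so $C^*\le R^*$. Set $\rho:=B$ if $rn\le B$, and $\rho:=\log(2B/\varepsilon)$ otherwise. Let $\delta:=\varepsilon/(4+4\rho)$ and $\theta:=1+\delta$.

Extend $D$ to all positive integers by its formula. We apply Proposition 7.1 with accuracy $\delta$ to the factors $\widetilde D(t):=D(\lfloor\theta t\rfloor)$, and return the listed sequence with the greatest $W$. Let $\pi$ be the sequence associated with $\pi^*$, and let $\widetilde R$ denote revenue under $\widetilde D$. Since $\widetilde D(\lceil i/\theta\rceil)\le D(i)$, we have

$$
R(\pi)\ge\widetilde R_\theta(\pi)\ge(1-\delta)\widetilde R(\pi^*)\ge\widetilde R(\pi^*)-\delta R^* .
$$

Since $D$ is nonincreasing and $\pi$ has length at most $\theta k^*$, we also have $C(\pi)\le\theta C^*\le C^*+\delta R^*$.

It remains to compare $\widetilde R(\pi^*)$ with $R^*$. For every $i\ge1$ we have $\lfloor\delta i\rfloor\le2\delta(i-1)$. So, if $r(i-1)<\rho$,

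$$
\widetilde D(i)=e^{-r\lfloor\delta i\rfloor}D(i)\ge(1-2\delta\rho)D(i).
$$

If $rn\le B$, this covers all positions $i$. Otherwise $v\le Bc$, and the remaining positions are those with $i>i_0:=\lceil\rho/r\rceil$. Their contribution to $R^*$ is at most

$$
Bc\sum_{i_0<i\le k^*}D(i)\le Be^{-ri_0}C^*\le\frac\varepsilon2R^* .
$$

In both cases $\widetilde R(\pi^*)\ge(1-2\delta\rho-\varepsilon/2)R^*$. Altogether,

$$
W(\pi)\ge R^*-C^*-\Big(2\delta+2\delta\rho+\frac\varepsilon2\Big)R^*=\max(\mathrm S)-\varepsilon R^*. \qquad\square
$$

Applying part (2) with accuracy $\varepsilon\eta$ gives a multiplicative guarantee with no relaxation.

**Corollary 7.3.** *Under the assumptions of Theorem 7.2(2), suppose some optimal sequence has profit margin at least $\eta\in(0,1]$, that is, $W(\pi^*)\ge\eta R(\pi^*)$. For fixed $\varepsilon,\eta,\Lambda,B$, a sequence of value at least $(1-\varepsilon)\max(\mathrm S)$ can be computed in near-linear time.*

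These results concern computational complexity. The number of profiles is enormous, and the algorithms are not practical as they stand. Nor do they give an exact dual of the kind found in [10]: the bound $\overline W$ of Theorem 6.1 is attained only up to the stated errors. Proposition 3.1 rules out an exact polynomial algorithm for (P), or for (S) with general discount factors, unless $\mathrm P=\mathrm{NP}$. It does not cover (S) with exponential discounting, whose exact complexity we leave open, even for a vertical section of a mine.

## REFERENCES

[1] F. Alvarez, J. Amaya, A. Griewank and N. Strogies, A continuous framework for open pit mine planning. *Math. Methods Oper. Res.* **73** (2011) 29–54.

[2] C. Ambühl and M. Mastrolilli, Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica* **53** (2009) 488–503.

[3] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45** (1998) 753–782.

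[4] D. Bienstock and M. Zuckerberg, Solving LP relaxations of large-scale precedence constrained problems. *Proc. of IPCO 2010*. Vol. 6080 of *Lect. Notes Comput. Sci.* Springer (2010) 1–14.

[5] M. Blom, A.R. Pearce and P. Cote, Long-term open-pit mine planning with large neighbourhood search. Preprint arXiv:2403.18213 (2024).

[6] R.A. Carrasco, D. Fuentes and E. Moreno, Approximation algorithm for resource-constrained project scheduling problems with net present value objective. Preprint arXiv:2209.02029 (2022).

[7] T.M. Chan, Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms* **46** (2003) 178–189.

[8] R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno and E. Rubio, A new algorithm for the open-pit mine production scheduling problem. *Oper. Res.* **60** (2012) 517–528.

[9] M. De Lara, N. Morales and N. Beeker, Adaptive strategies for the open-pit mine optimal scheduling problem. Preprint arXiv:1706.08264 (2017).

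[10] I. Ekeland and M. Queyranne, Optimal pits and optimal transportation. *ESAIM: M2AN* **49** (2015) 1659–1670.

[11] T. Erlebach, K. Jansen and E. Seidel, Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.* **34** (2005) 1302–1323.

[12] D. Espinoza, M. Goycoolea, E. Moreno and A. Newman, MineLib: a library of open pit mining problems. *Ann. Oper. Res.* **206** (2013) 93–114.

[13] O.H. Ibarra and C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* **22** (1975) 463–468.

[14] D.S. Johnson and K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* **8** (1983) 1–14.

[15] T.B. Johnson, *Optimum open pit mine production scheduling*. Report ORC-68-11, Operations Research Center, University of California, Berkeley (1968).

[16] S.G. Kolliopoulos and G. Steiner, Partially ordered knapsack and applications to scheduling. *Discrete Appl. Math.* **155** (2007) 889–897.

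[17] H. Lerchs and I.F. Grossmann, Optimum design of open-pit mines. *Trans. CIM* **68** (1965) 17–24.

[18] C. Meagher, R. Dimitrakopoulos and D. Avis, Optimized open pit mine design, pushbacks and the gap problem: a review. *J. Min. Sci.* **50** (2014) 508–526.

[19] R. Sitters, Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SIAM J. Comput.* **50** (2021) 1580–1602.

[20] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press (1970).
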